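# Minimal Communication for Data-Driven Output Synchronization by Graph-Independent Linear Time-Invariant Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider heterogeneous discrete-time linear agents that measure their own states, are known only through offline data, and must track the output of a known exosystem. Leaders see the reference and are assumed able to track it on their own. Followers receive a weighted sum of relative messages and, possibly, of relative outputs. We determine the least number of scalars that the agents must broadcast at each step if linear time-invariant (LTI) protocols, one per agent type, are to work on every network in which the followers are reachable from the leaders. For exact data, we give necessary and sufficient solvability conditions and a formula for this number. It involves the eigenvalue multiplicities of the exosystem, which are halved when the followers' graph is undirected, and the rank of a data matrix. For noisy data that define compact model sets with nonempty interior, solvability reduces to an analogous formula and to a single-agent tracking condition. We also characterize the identical, stabilizable and detectable multivariable agents that one LTI protocol can synchronize on every graph with a spanning tree.

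## I. Introduction

Output regulation rests on the internal model principle [1], [2], which has a counterpart for networks [3]. In the standard distributed solution [4], each agent keeps a copy of the exosystem and corrects it with information from its neighbors.

Data informativity [5], [6] made it possible to carry out this design without agent models. In [7] the agents exchange estimates of the whole exosystem state. Noisy data are treated in [8], [9]. The recent input-output design [10] exchanges compensator states and uses a bound on the Laplacian spectrum.

Fattore and Valcher [11] proposed to exchange only estimates of the exosystem *output*. They assume that the exosystem has simple eigenvalues on the unit circle, and they select the observer gain for the Laplacian spectrum of the given graph. Their proposal raises a basic question. If an agent knows its own data and nothing about the network, how much must it communicate?

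The model-based literature offers partial answers. In continuous time, Tuna [12] showed that a static graph-independent gain exists for neutrally stable agents and, under full-state coupling, for critically unstable ones. He also showed that it may fail to exist under output coupling. Collaborative scale-free protocols [13] allow Jordan blocks on the unit circle, but transmit a vector as large as the state. Without communication, the conditions of [14] include neutral stability and are shown to be necessary for single-input single-output agents. For chains of integrators with static relative feedback, Tegling, Bamieh and Sandberg [15] proved that stability is lost in large networks from order two on directed rings, and from order three when the algebraic connectivity tends to zero. Serial consensus [16] restores stability through additional exchanges. We know of no previous result that gives the minimal amount of communication.

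In this paper we compute it for LTI protocols. The main contributions are as follows.

- We prove matching lower and upper bounds on the message dimension (Theorems 4 and 7). Suppose that relative outputs are sensed, the data are exact, and the leaders can track on their own. If the exosystem eigenvalues lie on the unit circle and the followers' data satisfy the conditions of [11], the least dimension is
$$q_{\min}=\max_{i,\mu}\ \max\left\{0,\ \left\lceil \frac{\alpha(\mu)}{\nu}\right\rceil+n_i-\operatorname{rank}\begin{bmatrix}X_i^f-\mu X_i^p\\ Y_i^p\end{bmatrix}\right\}.$$
Otherwise no dimension suffices. Here $i$ ranges over the follower types, and $\mu$ over the exosystem eigenvalues, with algebraic multiplicities $\alpha(\mu)$. We have $\nu=1$ for directed graphs and $\nu=2$ for undirected ones. Thus richer data can replace communication.
- For noisy data that define compact model sets with nonempty interior, we show that the network requires nothing of the data beyond single-agent robust tracking. We again find the least dimension (Theorem 9).
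- For identical stabilizable and detectable discrete-time agents, we give a necessary and sufficient rank condition for scale-free LTI synchronization, with any number of inputs, outputs and messages (Theorem 5). Neutral stability is not necessary, even without communication.

**Notation.** $\mathbb T$ is the unit circle and $\Omega=\{|z|\ge1\}\cup\{\infty\}$. A rational matrix is *stable* if it has no pole in $\Omega$. The spectrum and pseudoinverse of $Q$ are $\sigma(Q)$ and $Q^\dagger$, and $\mathrm{col}$ denotes vertical stacking. The ring of complex rational functions with no pole at $\mu$ is $\mathcal O_\mu$. For $\mu\in\mathbb T$ we use the local variable
$$s_\mu(z)=(1-\mu/z)/2,$$
which satisfies $\operatorname{Re}s_\mu\ge|s_\mu|^2$, and hence $|s_\mu|\le1$, on $\Omega$. We write $x^+$ for $x(t+1)$. A weighted digraph has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ hears $j$, and $a_{ii}=0$. Its in-degrees are $d_i=\sum_ja_{ij}$, its in-degree matrix is $\mathcal D$, and its Laplacian is $\mathcal L$.

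## II. Graph-Independent Output Synchronization: Problem Statement

The exosystem is
$$x_0^+=Sx_0,\qquad y_0=Rx_0,\qquad x_0\in\mathbb R^{n_0},\quad y_0\in\mathbb R^p .$$

**Assumption 1.** The pair $(R,S)$ is known and observable, and $S$ has no eigenvalue in the open unit disc.

A follower with *model* $\theta=(A,B,C,D)$ obeys
$$x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i+Du_i,\qquad x_i\in\mathbb R^{n_i},\quad y_i\in\mathbb R^p .$$
A leader has the additional terms $Ey_0$ and $Fy_0$ in these two equations.

There are finitely many *types* of agents, including at least one leader type and one follower type. Type $i$ is described by a nonempty set $\Sigma_i$ of possible models, which in Section IV will be the models compatible with its data. A *network* consists of a digraph and any finite number of agents, each having any model allowed by its type. We use the index $i$ for both an agent and its type.

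Each agent broadcasts a message $m_i\in\mathbb R^q$. Follower $i$ receives
$$\zeta_i=\frac1{1+d_i}\sum_ja_{ij}(w_j-w_i),\qquad w_j=\mathrm{col}(Jy_j,m_j).\tag{1}$$
The given matrix $J\in\mathbb R^{p\times p}$ describes sensing: $J=I$ if relative outputs are measured, and $J=0$ if only messages are available.

A follower *protocol* is a system of any finite order of the form
$$\xi_i^+=\mathsf A_i\xi_i+\mathsf B_i\,\mathrm{col}(x_i,y_i,\zeta_i),\qquad \mathrm{col}(u_i,m_i)=\mathsf C_i\,\mathrm{col}(x_i,\xi_i).\tag{2}$$
In a leader protocol, $y_0$ replaces $\zeta_i$ and may also enter $u_i$ and $m_i$ directly. The scheme of [11] is a special case with $J=0$ and $q=p$.

**Assumption 2.** Each leader type has a protocol that, for all its models, is stabilizing and ensures $y_i-y_0\to0$.

This assumption is necessary, because leaders do not use the network. Data-based conditions that guarantee it are given in [11].

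Let $\mathbb G_1$ be the class of weighted digraphs in which every follower is reachable from a leader. Let $\mathbb G_2$ be the subclass in which $a_{ij}=a_{ji}$ for all followers $i,j$.

**Problem 1.** Given $q\ge0$ and $\nu\in\{1,2\}$, find one protocol for each type such that every network with graph in $\mathbb G_\nu$ has the following properties:

1. it is asymptotically stable when $x_0\equiv0$;
2. $y_i(t)-y_0(t)\to0$ for all agents and all initial conditions.

The solution involves three integers attached to each $\mu\in\sigma(S)$. The first is its algebraic multiplicity $\alpha(\mu)$. The second counts the eigenvectors that sensing misses:
$$\omega(\mu)=\dim\big(\ker(S-\mu I)\cap\ker JR\big).$$
The third counts the sensed directions in which a follower can move at frequency $\mu$:
$$r_\theta(\mu)=\dim J\mathcal Y_\theta(\mu),\qquad \mathcal Y_\theta(\mu)=\{Cx+Du:\ \mu x=Ax+Bu\}\subseteq\mathbb C^p.$$
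If $(A,B)$ is stabilizable and $A$ is $n\times n$, then
$$r_\theta(\mu)=\operatorname{rank}\begin{bmatrix}A-\mu I&B\\ JC&JD\end{bmatrix}-n .$$

## III. Problem Solution: Model-Based Approach

### A. Necessary Conditions

As in [15], the obstruction comes from small Laplacian eigenvalues. The following bound applies to arbitrary dynamics.

**Proposition 1.** *Let $\bar A,\bar B,\bar C$ be real matrices, and let $\mu\in\mathbb T$ be an eigenvalue of $\bar A$ of algebraic multiplicity $k$. Set*
$$\mathcal W=\{\bar C\chi:\ (\mu I-\bar A)\chi\in\operatorname{im}\bar B\},$$
*with $\chi$ complex. Suppose that $\bar A-\lambda_\ell\bar B\bar C$ is Schur along a sequence of nonzero complex numbers $\lambda_\ell\to0$. Then $k\le2\dim\mathcal W$. If also $|\operatorname{Im}\lambda_\ell|/|\lambda_\ell|^{3/2}\to\infty$, then $k\le\dim\mathcal W$.*

*Proof.* For small $\lambda$, exactly $k$ eigenvalues of $\bar A-\lambda\bar B\bar C$ are near $\mu$. Write them as $\mu e^{t_j}$, with $t_j=-\phi_j+\mathrm i\psi_j$ small. The sums $\sum t_j$ and $\sum t_j^2$ are contour integrals of the logarithmic derivative of the characteristic polynomial, weighted by $\log(z/\mu)$ and its square. They are therefore holomorphic in $\lambda$, and
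$$\sum t_j=O(\lambda),\qquad \sum t_j^2=c\lambda+O(\lambda^2)$$
for some $c\in\mathbb C$.

Now let $\lambda$ range over the numbers $\lambda_\ell$ and $\bar\lambda_\ell$. The matrix is Schur at both, so $\phi_j>0$. The first sum gives $\phi_j=O(|\lambda|)$. The real part of the second gives
$$\sum\psi_j^2=-\operatorname{Re}(c\lambda)+O(|\lambda|^2).\tag{3}$$
Hence $t_j=O(|\lambda|^{1/2})$, and $c\lambda=-\sum\psi_j^2+O(|\lambda|^{3/2})$. It follows that
$$c\lambda=-|c\lambda|+O(|\lambda|^{3/2}).$$
Subtracting the relations at $\lambda_\ell$ and $\bar\lambda_\ell$ gives $c\operatorname{Im}\lambda_\ell=O(|\lambda_\ell|^{3/2})$. Under the additional hypothesis this forces $c=0$, and then (3) gives $t_j=O(|\lambda|)$.

The polynomial $f(\lambda)=\det(\mu I-\bar A+\lambda\bar B\bar C)$ thus vanishes at $0$ to order at least $k/2$, and at least $k$ under the additional hypothesis. It remains to show that $f\ne0$ and $\deg f\le\dim\mathcal W$. The matrix $Q=\mu I-\bar A+\lambda_1\bar B\bar C$ is invertible, and
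$$f(\lambda)=\det Q\,\det\big(I+(\lambda-\lambda_1)\bar CQ^{-1}\bar B\big).$$
If $\chi=Q^{-1}\bar Bv$, then $(\mu I-\bar A)\chi=\bar B(v-\lambda_1\bar C\chi)$. So the image of $\bar CQ^{-1}\bar B$ lies in $\mathcal W$, which proves the claim. ∎

**Proposition 2.** *Under Assumption 1, suppose that Problem 1 is solvable. Then $\sigma(S)\subset\mathbb T$. Moreover, for every follower model $\theta$, the pair $(A,B)$ is stabilizable, the regulator equations*
$$A\Pi+B\Gamma=\Pi S,\qquad C\Pi+D\Gamma=R\tag{4}$$
*are solvable, and*
$$q\ge\max\{\omega(\mu),\ \lceil\alpha(\mu)/\nu\rceil-r_\theta(\mu)\}\qquad\forall\mu\in\sigma(S).\tag{5}$$

*Proof.* With $\chi=\mathrm{col}(x,\xi)$, write the follower and its protocol as
$$\chi^+=\bar A\chi+\bar B\zeta,\qquad w=\bar C\chi,\qquad y=\bar C_y\chi.$$
Fix a leader. It is stable and tracks $y_0$, so it has trajectories on which its signal is $Wx_0$, with $W=\mathrm{col}(JR,Z)$ for some $Z\in\mathbb R^{q\times n_0}$.

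*Test networks.* Place $N_f\ge3$ copies of the follower on a ring. Each gives weight $1/N_f$ to the leader. It gives the weight $1-1/N_f$ to its predecessor if $\nu=1$, and splits it equally between its two neighbors if $\nu=2$. Stability means that $\bar A-\lambda\bar B\bar C$ is Schur for every eigenvalue $\lambda$ of the follower block of $(I+\mathcal D)^{-1}\mathcal L$. One eigenvalue is $\delta=1/(2N_f)$. For $\nu=1$, another is
$$\tfrac12\big(1-(1-1/N_f)e^{2\pi\mathrm i/N_f}\big)=\frac{1-2\pi\mathrm i}{2N_f}+O(N_f^{-2}).\tag{6}$$
In particular, $(A,B)$ is stabilizable, and letting $N_f\to\infty$ shows that $\bar A$ has no eigenvalue outside the closed unit disc.

*Steady state.* Identically initialized followers obey $\chi^+=(\bar A-\delta\bar B\bar C)\chi+\delta\bar BWx_0$. Their steady state $\chi=\Xi_\delta x_0$ satisfies
$$\Xi_\delta S=(\bar A-\delta\bar B\bar C)\Xi_\delta+\delta\bar BW,\qquad \bar C_y\Xi_\delta=R .\tag{7}$$
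The second equality follows from tracking, since $S$ has no decaying mode. The corresponding $x$ and $u$ solve (4).

If $Sv=\mu v$ and $Wv=0$, then (7) and Schur stability give $\Xi_\delta v=0$. Hence $Rv=0$, and so $v=0$. Thus $Z$ is injective on $\ker(S-\mu I)\cap\ker JR$, and $q\ge\omega(\mu)$.

*Internal model* (compare [3]). Let $\mathcal E_\mu$ be the generalized eigenspace of $S$ at $\mu$. The subspace $\mathcal V_\delta=\{(\Xi_\delta v,v):v\in\mathcal E_\mu\}$ has dimension $\alpha(\mu)$ and lies in $\ker[\bar C_y\ \ {-R}]$. It is invariant under
$$\begin{bmatrix}\bar A-\delta\bar B\bar C&\delta\bar BW\\0&S\end{bmatrix},$$
whose only eigenvalue on it is $\mu$. By compactness of the Grassmannian, a subsequence converges as $\delta\to0$ to a subspace $\mathcal V_0$ with the same properties for $\mathrm{diag}(\bar A,S)$.

The subspace $\{v:(0,v)\in\mathcal V_0\}$ is $S$-invariant and contained in $\ker R$, so it is zero. Therefore $\mathcal V_0$ projects injectively into the generalized eigenspace of $\bar A$ at $\mu$. Hence $\mu$ is an eigenvalue of $\bar A$ of multiplicity at least $\alpha(\mu)$, and $|\mu|=1$.

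*Counting.* If $(\mu I-\bar A)\chi\in\operatorname{im}\bar B$, the first block row reads $\mu x=Ax+Bu$. Thus $\mathcal W\subseteq J\mathcal Y_\theta(\mu)\times\mathbb C^q$. Apply Proposition 1 along $\delta$ if $\nu=2$, and along (6) if $\nu=1$. This gives $\alpha(\mu)\le\nu(r_\theta(\mu)+q)$. ∎

All followers in the test networks have in-degree one. The bound therefore also holds for protocols that depend on the in-degree.

### B. Protocol Design

The design splits the modes at each frequency into triangularly coupled scalar loops, each containing at most $\nu$ of them. This is related to the factorization used in serial consensus [16]. Here the loops may pass through any available output direction or message.

Call a square matrix $\Lambda$ *1-admissible* if it is nonsingular and $\|I-\Lambda\|_\infty\le1$. Complex entries are allowed. Call it *2-admissible* if it is real, has its spectrum in $(0,2]$, and is self-adjoint for an inner product with positive diagonal weights.

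For a graph in $\mathbb G_\nu$, the follower block $\Lambda$ of $(I+\mathcal D)^{-1}\mathcal L$ is $\nu$-admissible. Indeed, $I-\Lambda$ is nonnegative with row sums at most one, and reachability makes $\Lambda$ nonsingular [4, Lemma 1]. For $\nu=2$ the weights are $1+d_i$.

Let $\mathcal F\subset\mathbb T$ be finite, nonempty and closed under conjugation, with given integers $\alpha(\mu)=\alpha(\bar\mu)\ge1$. A real system *has modes $\alpha$* if its characteristic polynomial is $\prod_{\mu\in\mathcal F}(z-\mu)^{\alpha(\mu)}$ times a Schur polynomial. Let $\Omega_\mu$ be the set of $z\in\Omega$ at which $\mu$ minimizes $|s_\mu(z)|$ over $\mathcal F$. These compact sets cover $\Omega$, and $\Omega_\mu\cap\mathcal F=\{\mu\}$. Objects indexed by $\mu$ are always chosen real at $\pm1$ and conjugate at conjugate points.

**Proposition 3.** *Consider finitely many systems with modes $\alpha$, inputs $v_i$, outputs $w_i$ of a common dimension, and transfer matrices $P_i$. Suppose that for each $\mu\in\mathcal F$ there are matrices $V_\mu,H_{i\mu}$ over $\mathcal O_\mu$ and integers $k_j\ge0$ such that*
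$$V_\mu P_iH_{i\mu}=\mathrm{diag}(s_\mu^{-k_1},\dots,s_\mu^{-k_\varrho}),\qquad \sum_jk_j=\alpha(\mu)\le\nu\varrho,\tag{8}$$
*where $V_\mu$, $\varrho=\varrho(\mu)$ and the $k_j$ do not depend on $i$. Then:*

*a) There are real, strictly proper FIR filters $V,H_i$ such that every interconnection of copies of these systems through*
$$v_i=-H_iV\sum_j\Lambda_{ij}w_j,$$
*with $\Lambda$ $\nu$-admissible, is asymptotically stable.*

*b) There is an integer $\kappa$, depending only on $\alpha$ and $\varrho$, with the following property. For any $c_0>0$, the filters can be chosen so that a) persists when each copy of $P_i$ is replaced by any system with modes $\alpha$ whose transfer matrix $\tilde P$ satisfies $\|\tilde P-P_i\|\le c_0|s_\mu|^\kappa$ on $\Omega_\mu\setminus\{\mu\}$ for all $\mu$.*

*Proof.* We prove both parts together, writing $s=s_\mu$.

*Step 1: triangular form.* By Lemma 12 in the Appendix, we can multiply $V_\mu$ and $H_{i\mu}$ by unimodular matrices so that their product with $P_i$ is $\Delta(s)^{-1}$. Here $\Delta$ is a lower triangular polynomial matrix with diagonal entries $s^{b_j}$, where $0\le b_j\le\nu$ and $\sum b_j=\alpha(\mu)$. Pad with zero rows and columns to the common size $h=\max_\mu\varrho(\mu)$, so that
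$$V_\mu P_iH_{i\mu}=L_\mu:=\mathrm{diag}(\Delta^{-1},0).$$

*Step 2: interpolation.* Let $\beta=1+\max_\mu\alpha(\mu)$ and $\kappa=h\beta$. By Hermite interpolation, there are real polynomial matrices $V,H_i^0$ in $z^{-1}$, without constant term, that agree with $V_\mu,H_{i\mu}$ up to $O(s^\kappa)$ at every $\mu$. The poles of $P_i$ and $L_\mu$ at $\mu$ have order at most $\beta-1$. Hence
$$VP_iH_i^0=L_\mu+O(s^{\kappa-\beta+1}).$$

*Step 3: scaling.* Conjugation by $T_\mu=\mathrm{diag}(s^\beta,s^{2\beta},\dots,s^{h\beta})$ multiplies entry $(j,k)$ by $s^{\beta(j-k)}$. The entries of $L_\mu$ below the diagonal become $O(s)$. So does the remainder, because $\kappa-\beta+1-\beta(h-1)=1$. By compactness, on $\Omega_\mu\setminus\{\mu\}$ we have
$$T_\mu VP_iH_i^0T_\mu^{-1}=\Phi+E_i,\qquad \Phi=\mathrm{diag}(s^{-b_1},\dots,s^{-b_\varrho},0),\qquad\|E_i\|\le c_i|s|.\tag{9}$$
We take one constant $c_i$ for all $\mu$. After enlarging it, (9) also holds for every $\tilde P$ in b). Choose $\epsilon_i>0$ with $\epsilon_ic_i<1/2$, and set $H_i=\epsilon_iH_i^0$.

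*Step 4: stability.* Let $\Lambda$ have size $N_f$. The characteristic polynomial of the interconnection is the product of the open-loop polynomials, a power of $z$, and
$$\det\big(I+\mathrm{diag}(P_iH_iV)(\Lambda\otimes I)\big)=\det\big(I+\mathrm{diag}(VP_iH_i)(\Lambda\otimes I_h)\big).$$
Since $I\otimes T_\mu$ commutes with $\Lambda\otimes I_h$, on $\Omega_\mu\setminus\{\mu\}$ this equals
$$\det\big(I+\mathrm{diag}(\epsilon_i(\Phi+E_i))(\Lambda\otimes I_h)\big).\tag{10}$$
By Lemma 13, (10) is nonzero there.

It remains to exclude $z=\mu$. Multiply row $j\le\varrho$ of each agent's block in (10) by $s^{b_j}$, and let $z\to\mu$. Up to a permutation, the limit is block diagonal. Its blocks are $\mathrm{diag}(\epsilon_i)\Lambda$ when $b_j\ge1$, $I+\mathrm{diag}(\epsilon_i)\Lambda$ when $b_j=0$, and $I$ when $j>\varrho$. All are nonsingular, the second by Lemma 13 with $s=1$.

Hence (10) has a pole of order exactly $N_f\alpha(\mu)$ at $\mu$. This is the order of the zero of the product of the open-loop polynomials. So the closed-loop polynomial has no root with $|z|\ge1$. ∎

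### C. Model-Based Solution

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that each follower type has a single model. Problem 1 is solvable if and only if $\sigma(S)\subset\mathbb T$ and every follower model is stabilizable, admits a solution of (4), and satisfies (5).*

*Proof.* Necessity is Proposition 2. For sufficiency, since $q\ge\omega(\mu)$ for all $\mu$, almost every $Z\in\mathbb R^{q\times n_0}$ makes $(W,S)$ observable, where $W=\mathrm{col}(JR,Z)$. Each leader runs the protocol of Assumption 2 and a Luenberger observer of $x_0$, and broadcasts $Z$ times its estimate. Its signal converges exponentially to $Wx_0$.

Each follower chooses $K_i$ with $A_i+B_iK_i$ Schur and a solution $(\Pi_i,\Gamma_i)$ of (4). With a new input $v_i=\mathrm{col}(v_i^1,v_i^2,v_i^3)$, it applies
$$\hat x_i^+=S\hat x_i+v_i^1,\qquad u_i=K_i(x_i-\Pi_i\hat x_i)+\Gamma_i\hat x_i+v_i^2,\qquad m_i=Z\hat x_i+v_i^3 .$$
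The error $\varepsilon_i=x_i-\Pi_i\hat x_i$ satisfies
$$\varepsilon_i^+=(A_i+B_iK_i)\varepsilon_i+B_iv_i^2-\Pi_iv_i^1,\qquad y_i=R\hat x_i+(C_i+D_iK_i)\varepsilon_i+D_iv_i^2 .$$
So the system from $v_i$ to $w_i$ has modes $\alpha$, with $\mathcal F=\sigma(S)$. Its transfer matrix is
$$P_i=\begin{bmatrix}W(zI-S)^{-1}+G_i'&\ G_i''\end{bmatrix},\tag{11}$$
where $G_i',G_i''$ are stable and $\operatorname{im}G_i''(\mu)=J\mathcal Y_{\theta_i}(\mu)\times\mathbb C^q$.

Let $g(\mu)=\dim\ker(S-\mu I)$ and $\varrho=\max\{g(\mu),\lceil\alpha(\mu)/\nu\rceil\}$. By (4), $R\ker(S-\mu I)\subseteq\mathcal Y_{\theta_i}(\mu)$, so $r_{\theta_i}(\mu)\ge g(\mu)-\omega(\mu)$. Together with (5), this gives
$$\operatorname{rank}G_i''(\mu)=r_{\theta_i}(\mu)+q\ge\varrho.$$

Consequently, almost every real $\varrho\times(p+q)$ matrix $Q_\mu$ has two properties: $Q_\mu W$ is injective on $\ker(S-\mu I)$, and $Q_\mu G_i''(\mu)$ has full row rank for all $i$. Indeed, each property fails only on a proper complex algebraic set, whose real points have measure zero.

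Let $G_i^\#$ be a right inverse of $Q_\mu G_i''$ over $\mathcal O_\mu$. Then
$$Q_\mu P_i\begin{bmatrix}I&0\\-G_i^\#Q_\mu G_i'&G_i^\#\end{bmatrix}=\begin{bmatrix}Q_\mu W(zI-S)^{-1}&I_\varrho\end{bmatrix}.$$
The right-hand side does not depend on $i$. Its realization $(S,[I\ 0],Q_\mu W,[0\ I])$ is controllable and observable at $\mu$, and its system matrix has rank $n_0+\varrho$. Lemma 14 now gives (8).

Set $v_i=H_i(z)V(z)\zeta_i$, with the filters of Proposition 3. They are strictly proper, so the protocol has the form (2), and every network with graph in $\mathbb G_\nu$ is stable.

If the leaders' signals equal $Wx_0$, the followers have a trajectory with $\hat x_i=x_0$, $x_i=\Pi_ix_0$, $\zeta_i=0$ and zero filter states. On it, $y_i=y_0$. The deviation of any actual trajectory from this one obeys stable dynamics with an exponentially decaying input, so it tends to zero. ∎

**Remark 1.** The shared quantities $Z$ and $V$ depend only on $(S,R,J,q,\nu)$ and on generic matrices. If these matrices are drawn once from a continuous density, then with probability one each follower can complete its design without knowing the other agents.

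The same tools settle the scale-free problem for identical agents that cannot measure their states. Let
$$x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^n,$$
with no exosystem and no leaders. All agents receive (1) with $J=I$ and use one protocol
$$\xi_i^+=\mathsf A\xi_i+\mathsf B\zeta_i,\qquad u_i=\mathsf C\xi_i+\mathsf D\zeta_i,\qquad m_i=\mathsf M\xi_i\in\mathbb R^q.$$
They *synchronize* if $x_i-x_j\to0$ and $\xi_i-\xi_j\to0$ for all $i,j$ and all initial conditions.

**Theorem 5.** *Let $(A,B)$ be stabilizable and $(C,A)$ detectable. Such a protocol achieving synchronization on all weighted digraphs with a spanning tree $(\nu=1)$, or on all connected weighted undirected graphs $(\nu=2)$, exists if and only if the following holds. The spectrum of $A$ lies in the closed unit disc, and each $\mu\in\sigma(A)\cap\mathbb T$, of algebraic multiplicity $\alpha_A(\mu)$, satisfies*
$$\operatorname{rank}\begin{bmatrix}A-\mu I&B\\C&0\end{bmatrix}+q\ \ge\ n+\left\lceil\frac{\alpha_A(\mu)}\nu\right\rceil .\tag{12}$$

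*Proof.* Let $(\bar A,\bar B,\bar C)$ describe an agent and its protocol, from $\zeta_i$ to $w_i$. Passing to the quotient by the agreement subspace shows that synchronization holds exactly when $\bar A-\lambda\bar B\bar C$ is Schur for each nonzero $\lambda\in\sigma((I+\mathcal D)^{-1}\mathcal L)$.

For necessity, directed and undirected rings of $N$ agents with in-degree one give $\lambda=\frac12(1-e^{2\pi\mathrm i/N})$ and $\lambda=\frac12(1-\cos(2\pi/N))$, respectively. The matrix $\bar A$ is block triangular with diagonal block $A$. Letting $N\to\infty$ gives the spectral condition. As before, $\mathcal W\subseteq\mathcal Y_{(A,B,C,0)}(\mu)\times\mathbb C^q$, and Proposition 1 gives (12).

Sufficiency is trivial if $A$ is Schur. Otherwise, Lemma 14 and (12) give (8) for $P=\mathrm{diag}(C(zI-A)^{-1}B,I_q)$. Each nonzero eigenvalue $\lambda$ is a $\nu$-admissible $1\times1$ matrix, so Proposition 3 applies. ∎

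For a single-input single-output agent with $q=0$ and $\nu=1$, (12) says that the eigenvalues on $\mathbb T$ are simple, in agreement with [14].

## IV. Data-Driven Approach

Each follower type is now known through an offline experiment of length $T$. As in [11], the matrices $U_i^p,X_i^p,Y_i^p$ collect the inputs, states and outputs at times $0,\dots,T-1$. The matrix $X_i^f$ collects the states at times $1,\dots,T$. The residual of a model $\theta$ is
$$\mathsf E_i(\theta)=\begin{bmatrix}X_i^f\\Y_i^p\end{bmatrix}-\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}X_i^p\\U_i^p\end{bmatrix}.$$

### A. Exact Data

Let $\Sigma_i=\{\theta:\mathsf E_i(\theta)=0\}$, which contains the true model. We drop the index $i$ where possible. Set $\Theta=I-(X^p)^\dagger X^p$ and
$$\hat\theta=(\hat A,\hat B,\hat C,\hat D)=\big(X^f(X^p)^\dagger,\ X^f\Theta,\ Y^p(X^p)^\dagger,\ Y^p\Theta\big).$$
The pair $(\hat A,\hat B)$ is the one used in [11] to test informativity for stabilization.

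**Proposition 6.** *If Problem 1 is solvable, then $X^p$ has full row rank for every follower type. When this rank condition holds, replacing each follower set $\Sigma$ by the single model $\hat\theta$ does not affect solvability, for any $q$ and $\nu$.*

*Proof.* Suppose that $a^\top X^p=0$ with $a\ne0$. Adding $taa^\top$ to $A$ preserves compatibility for every real $t$. It adds $t|a|^2$ to the trace of the closed-loop matrix $\bar A-\delta\bar B\bar C$ in Proposition 2. This matrix cannot be Schur for all $t$, which proves the first claim.

Now let $X^p$ have full row rank. For $v\in\mathbb R^T$, set $\gamma=(X^p)^\dagger x+\Theta v$ and $u=U^p\gamma$. Since $x=X^p\gamma$, every compatible model gives
$$x^+=X^f\gamma=\hat Ax+\hat Bv,\qquad y=Y^p\gamma=\hat Cx+\hat Dv.\tag{13}$$
Thus a protocol for $\hat\theta$ yields one for all of $\Sigma$.

Conversely, let $\theta^*$ be the model obtained by substituting
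$$v=(U^p\Theta)^\dagger\big(u-U^p(X^p)^\dagger x\big)\tag{14}$$
into (13). If $(x,u)=(X^p\gamma_0,U^p\gamma_0)$, the resulting $\gamma$ satisfies $X^p\gamma=X^p\gamma_0$ and $U^p\gamma=U^p\gamma_0$. Because the true model generated the data, it also satisfies $X^f\gamma=X^f\gamma_0$ and $Y^p\gamma=Y^p\gamma_0$. Hence $\theta^*\in\Sigma$. A protocol for $\Sigma$ therefore works for $\theta^*$, and composing it with (14) gives a protocol for $\hat\theta$. ∎

**Theorem 7.** *Let Assumptions 1 and 2 hold, and let the followers' data be exact. Problem 1 is solvable if and only if $\sigma(S)\subset\mathbb T$ and, for every follower type $i$:*

*i) $X_i^p$ has full row rank, and so does $X_i^f-zX_i^p$ for all complex $z$ with $|z|\ge1$;*

*ii) there is a matrix $M_i$ such that $X_i^fM_i=X_i^pM_iS$ and $Y_i^pM_i=R$;*

*iii) for every $\mu\in\sigma(S)$,*
$$q\ge\max\left\{\omega(\mu),\ \left\lceil\frac{\alpha(\mu)}\nu\right\rceil+n_i-\operatorname{rank}\begin{bmatrix}X_i^f-\mu X_i^p\\JY_i^p\end{bmatrix}\right\}.$$

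*Proof.* By Proposition 6, it suffices to apply Theorem 4 to $\hat\theta$. The map $(x,v)\mapsto\gamma$ in (13) is onto, and
$$\begin{bmatrix}\hat A-zI&\hat B\\J\hat C&J\hat D\end{bmatrix}=\begin{bmatrix}X^f-zX^p\\JY^p\end{bmatrix}\begin{bmatrix}(X^p)^\dagger&\Theta\end{bmatrix}.$$
So stabilizability becomes the second part of i), and (5) becomes iii). Equations (4) become ii) through $M=(X^p)^\dagger\Pi+\Theta\Gamma$ and, conversely, $(\Pi,\Gamma)=(X^pM,M)$. ∎

**Remark 2.** Conditions i) and ii) are equivalent to the follower conditions of [11], which were derived for one controller structure. By Theorem 7, no protocol of the form (2) can weaken them. Assume that they hold and that $\sigma(S)\subset\mathbb T$.

- If $J=I$, then $\omega=0$, and iii) is the formula in the Introduction.
- If $J=0$ and $\nu=1$, the least dimension is $\max_\mu\alpha(\mu)$.
- If $J=0$, messages that estimate $y_0$ (that is, $q=p$ and $Z=R$) suffice exactly when $\alpha(\mu)\le\nu p$ for all $\mu$.
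- If the eigenvalues of $S$ are simple, as in [11], one scalar suffices for $J=0$, and none is needed for $J=I$, whatever $p$ and $n_0$ are.

### B. Noisy Data

If the offline data are noisy, a natural model set is
$$\Sigma_i=\{\theta:\ \mathsf E_i(\theta)\mathsf E_i(\theta)^\top\preceq\Psi_i\}$$
for a known bound $\Psi_i$. This set is compact with nonempty interior when $\mathrm{col}(X_i^p,U_i^p)$ has full row rank and some model satisfies the bound strictly. We use only these two topological properties. The online dynamics remain noise free.

**Definition 8.** The set $\Sigma_i$ is *trackable* if there is one controller
$$\xi^+=\mathsf A\xi+\mathsf B\,\mathrm{col}(x,y,\eta),\qquad u=\mathsf C\,\mathrm{col}(x,\xi,\eta),$$
with reference input $\eta\in\mathbb R^p$, that stabilizes every $\theta\in\Sigma_i$ and makes the transfer matrix $G_\theta$ from $\eta$ to $y$ satisfy $G_\theta(\mu)=I$ for all $\mu\in\sigma(S)$.

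This is a robust regulation problem for a single agent, of the kind studied in [9].

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let every follower set $\Sigma_i$ be compact with nonempty interior in the space of all quadruples $(A,B,C,D)$. Problem 1 is solvable if and only if $\sigma(S)\subset\mathbb T$, every follower set is trackable, and*
$$q\ge\max\{\omega(\mu),\ \lceil\alpha(\mu)/\nu\rceil-\operatorname{rank}J\}\qquad\forall\mu\in\sigma(S).\tag{15}$$

*Proof. Necessity.* Since $r_\theta\le\operatorname{rank}J$, Proposition 2 gives the first and last conditions. For trackability we adapt the perturbation argument of [1].

Connect one follower to one leader with weight one. Add a fictitious disturbance $d$ to the follower's output, and let $\mathsf S_\theta$ be the closed-loop transfer matrix from $d$ to the disturbed output. Take $x_0(t)=\mu^tv$, with $v$ an eigenvector of $S$, and set $d=0$. The steady-state amplitudes satisfy $Cx_\theta+Du_\theta=Rv\ne0$, so $(x_\theta,u_\theta)\ne0$.

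Let $\theta$ be an interior point, and let $\theta'=\theta+t(0,0,C',D')$ with $t$ small. The steady state of $\theta'$ is that of $\theta$ under a disturbance of amplitude $t(C'x_{\theta'}+D'u_{\theta'})$. Both models track the reference. Dividing by $t$ and letting $t\to0$ therefore gives
$$\mathsf S_\theta(\mu)(C'x_\theta+D'u_\theta)=0.$$
As the real matrices $C',D'$ vary, these vectors span $\mathbb C^p$. Thus $\mathsf S_\theta(\mu)=0$ on the interior of $\Sigma_i$. Being rational in $\theta$, it vanishes on all of $\Sigma_i$.

Now set the leader's signal to zero and use $y-\eta$ in place of $y$ in (1) and (2). This is a controller as in Definition 8, with $G_\theta=I-\mathsf S_\theta$.

*Sufficiency.* We first raise the order to which $E_\theta=I-G_\theta$ vanishes on $\sigma(S)$, using low-gain loops in the manner of [2]. By compactness, the functions $E_\theta$ are holomorphic and uniformly bounded on a common neighborhood of $\Omega$. By the maximum principle, if they all vanish to order $j$ at $\mu$, then $E_\theta/s_\mu^j$ is uniformly bounded on $\Omega$.

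The real function
$$k(z)=\sum_{\mu\in\sigma(S)}\frac{\mu}{z-\mu},$$
summed over distinct eigenvalues, satisfies $\operatorname{Re}k\ge-n_0/2$ on $\Omega\setminus\sigma(S)$. Close the loop $\eta=\eta'+\epsilon k(z)(\eta'-y)$. Its return difference is
$$I+\epsilon kG_\theta=(1+\epsilon k)I-\epsilon kE_\theta,$$
and $kE_\theta$ is uniformly bounded on $\Omega$. For one sufficiently small $\epsilon>0$ and all $\theta$, the return difference is nonsingular on $\Omega\setminus\sigma(S)$. Its determinant has a pole of order exactly $p$ at each $\mu$, which matches the $p$ copies of $\mu$ added by the controller. So the new loop is stable.

The new error transfer matrix is $(I+\epsilon kG_\theta)^{-1}E_\theta$, which vanishes to one higher order. Repeating this step, we obtain any prescribed order.

Choose $Z$ and the leader protocols as in Theorem 4, and let each follower apply
$$\hat x^+=S\hat x+v^1,\qquad\eta=R\hat x+v^2,\qquad m=Z\hat x+v^3 .$$
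The resulting system has modes $\alpha$. If $G_\theta$ were the identity, its transfer matrix would be
$$P=\begin{bmatrix}W(zI-S)^{-1}&\ \mathrm{diag}(J,I_q)\end{bmatrix}.$$
This has the form (11). Moreover, $\operatorname{rank}J+q\ge\varrho$ by (15) and the inequality $g(\mu)-\omega(\mu)\le\operatorname{rank}J$. So $P$ satisfies (8), by the argument in Theorem 4.

Take $\kappa$ from Proposition 3b), and make $E_\theta$ vanish to order $\kappa+n_0$. The actual transfer matrices then differ from $P$ by at most $c_0|s_\mu|^\kappa$ on $\Omega_\mu\setminus\{\mu\}$, uniformly in $\theta$. Proposition 3b) gives stability of all networks.

Finally, $E_\theta R(zI-S)^{-1}$ is stable. Hence each follower has a trajectory with $\hat x=x_0$, $v=0$ and $y=y_0$. Convergence follows as in Theorem 4. ∎

**Example 10.** Let the reference be a ramp along the first axis of the plane:
$$S=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad R=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
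The unknown follower is $x^+=u$, $y=x$, with $x\in\mathbb R^2$. Starting from $x(0)=e_2$, the inputs $0,e_1,0$ give
$$X^p=Y^p=[e_2\ \ 0\ \ e_1],\qquad X^f=[0\ \ e_1\ \ 0].$$
Condition i) of Theorem 7 holds, and ii) holds with the rows of $M$ equal to $(0,0)$, $(1,1)$, $(1,0)$.

For $J=I$, the matrix in iii) has rank $3$. Thus one scalar is necessary and sufficient on directed graphs, and none is needed on undirected ones. One more sample, with $u(3)=e_2$, raises the rank to $4$ and removes the need to communicate on directed graphs too. This sample explores a direction in which the reference never moves.

**Example 11.** In Theorem 5, let each agent be a minimal realization of $\mathrm{diag}((z-1)^{-2},z^{-1})$, a double integrator beside an unrelated delay. It is not neutrally stable, but (12) holds with $q=0$ and $\nu=1$. An explicit protocol, with superscripts denoting components, is
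$$u^1(t)=\tfrac23\big(\zeta^1(t)-\zeta^1(t-1)\big)-\tfrac13\zeta^2(t-1),\qquad u^2(t)=\tfrac13\zeta^1(t).$$
For a normalized Laplacian eigenvalue $\lambda\ne0$, the closed-loop polynomial is $(z^2-z+\lambda/3)^2$. A root with $|z|\ge1$ would satisfy
$$\tfrac13\Big(\frac1{z-1}-\frac1z\Big)=-\frac1\lambda .$$
The left side has real part at least $-1/2$. The right side has real part below $-1/2$, because $|1-\lambda|<1$. So the agents synchronize on every digraph with a spanning tree. The double integrator alone admits no such protocol.

## V. Conclusions

We have determined the least message dimension for graph-independent output synchronization by the LTI protocols (1)–(2). At each exosystem frequency, one message or one usable sensed direction carries one mode on directed graphs and up to two on undirected graphs. With exact data, the usable directions are counted by a rank. With noisy data, under the hypotheses of Theorem 9, the remaining requirement is single-agent trackability, for which we have not given a new numerical test.

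The lower bounds concern time-invariant linear protocols shared by agents of the same type. They do not cover schemes that interleave several signals on one channel by means of a common clock. The designs use low gains, and we make no claim about their convergence rate.

## Appendix

The first lemma is a special case of known results on the diagonals of equivalent triangular matrices; see [17].

**Lemma 12.** *If $k_1,\dots,k_\varrho\ge0$ are integers with $\sum k_j\le\nu\varrho$, then $\mathrm{diag}(s^{k_j})$ is unimodularly equivalent over $\mathbb R[s]$ to a lower triangular matrix with diagonal entries $s^{b_j}$, where $0\le b_j\le\nu$ and $\sum b_j=\sum k_j$.*

*Proof.* We use induction on $\varrho$. There is nothing to prove if all $k_j\le\nu$. Otherwise, after reordering, $k_1>\nu>k_2$. The matrices
$$\begin{bmatrix}s^{k_1}&0\\0&s^{k_2}\end{bmatrix},\qquad\begin{bmatrix}s^\nu&0\\s^{k_2}&s^{k_1+k_2-\nu}\end{bmatrix}$$
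have the same determinant and the same greatest common divisor of entries, so they are equivalent. After this replacement, the trailing block of size $\varrho-1$ is diagonal, and its exponents sum to at most $\nu(\varrho-1)$. Apply the induction hypothesis to it. ∎

The next lemma is a frequency-wise test in the spirit of [18].

**Lemma 13.** *Let $s\ne0$ satisfy $\operatorname{Re}s\ge|s|^2$, and let $\Phi$ be diagonal with entries in $\{0,1,s^{-1},\dots,s^{-\nu}\}$. Let $L_i=\epsilon_i(\Phi+E_i)$, where $\epsilon_i>0$ and $\epsilon_i\|E_i\|<|s|/2$. Then $I+\mathrm{diag}(L_i)(\Lambda\otimes I)$ is nonsingular for every $\nu$-admissible $\Lambda$.*

*Proof.* Suppose that $\varphi\ne0$ is in the kernel, and set $\psi=(\Lambda\otimes I)\varphi$. Then $\varphi_i=-L_i\psi_i$.

Let $\nu=1$, and choose $i$ maximizing $|\varphi_i|$. Then $\psi_i\ne0$. The entries of $\Phi$ have nonnegative real parts and $|s|\le1$, so $\operatorname{Re}\psi_i^*\varphi_i<|\psi_i|^2/2$. This means $|\varphi_i-\psi_i|>|\varphi_i|$. But $\varphi-\psi=((I-\Lambda)\otimes I)\varphi$ and $\|I-\Lambda\|_\infty\le1$, a contradiction.

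Let $\nu=2$, and use the weighted inner product. Since $\Lambda$ is self-adjoint with spectrum in $(0,2]$, the number $\langle\psi,\varphi\rangle$ is real and at least $\|\psi\|^2/2$. On the other hand, the entries of $s\Phi$ have nonnegative real parts, so
$$\operatorname{Re}\big(s\langle\psi,\varphi\rangle\big)<\tfrac12|s|^2\|\psi\|^2\le\tfrac12(\operatorname{Re}s)\|\psi\|^2 .$$
As $\operatorname{Re}s>0$, this is a contradiction. ∎

**Lemma 14.** *Let $(A,B,C,D)$ be a real realization of order $n$ of $P$. Let $\mu\in\mathbb T$ be a controllable and observable eigenvalue of $A$, of algebraic multiplicity $\alpha$, and set*
$$\varrho=\operatorname{rank}\begin{bmatrix}A-\mu I&B\\C&D\end{bmatrix}-n.$$
*Then there are matrices $V,H$ over $\mathcal O_\mu$, real if $\mu$ is real, such that $VPH=\mathrm{diag}(s_\mu^{-k_1},\dots,s_\mu^{-k_\varrho})$, with $k_j\ge0$ and $\sum k_j=\alpha$.*

*Proof.* The uncontrollable and unobservable parts of $A-\mu I$ are invertible. Removing them changes neither $\alpha$ nor $\varrho$, so we may assume minimality. By Rosenbrock's theorem [19], the denominators in the Smith–McMillan form of $P$ then multiply to $\det(zI-A)$. The nonzero invariant factors of the system matrix are $n$ ones together with the numerators.

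Hence, over $\mathcal O_\mu$, the matrix $P$ is equivalent to a diagonal matrix of powers of $s_\mu$ and zeros. Exactly $\varrho$ exponents are nonpositive, and they sum to $-\alpha$. Keep the corresponding rows and columns. ∎
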